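# Optimizing the decay rate over frozen-equivalent affine LPV state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frozen-equivalent Linear Parameter-Varying (LPV) models share their transfer function at every constant scheduling value, yet one may be stable and another unstable when the scheduling varies. We ask how stable such a model can be made if its matrices must remain affine, and how many states this takes. In discrete time, on a compact convex scheduling set with interior, the infimum $\alpha_*$ of the achievable rates is given by the frozen poles at *complex* scheduling values. For one scheduling variable and $\alpha_*>0$, the rate $(1+\varepsilon)\alpha_*$ can always be achieved with $O(\varepsilon^{-1/2})$ states, and this exponent is optimal. Under a regularity condition on the extremal poles, we find the exact order for each model. It is $\log(1/\varepsilon)$ or $\varepsilon^{-1/2+1/(2k)}$, where $k\in\{2,3,\dots,\infty\}$ is read off from the poles. This order is the same whether or not a quadratic Lyapunov function is required. A tunable resonator illustrates the results.

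## 1. INTRODUCTION

The local approach to LPV identification builds a model from experiments in which the scheduling variable is held constant (Tóth, 2010). Such experiments determine the frozen transfer functions, but in general not the response to a varying scheduling signal (Zhang and Ljung, 2015). Alkhoury, Petreczky and Mercère (2017) bound the difference between the outputs of two frozen-equivalent, frozen-minimal models. They assume that both models are quadratically stable, and their bound depends on a contraction factor $\alpha$. Neither this stability nor the value of $\alpha$ is preserved by frozen equivalence. It is therefore natural to ask how small $\alpha$ can be within a frozen-equivalence class.

If any dependence on the scheduling variable is allowed, stable frozen transfer functions always have a stable LPV realization (Blanchini et al., 2010; see Hespanha and Morse, 2002, for switched systems). That construction uses parameter-dependent changes of basis, which destroy the affine dependence assumed by many identification and synthesis methods.

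In this paper, we keep the affine dependence and allow additional states. We obtain

1. a formula for the best rate $\alpha_*$ on a convex scheduling set;
2. for one scheduling variable and $\alpha_*>0$, the optimal general bound $O(\varepsilon^{-1/2})$ on the number of states needed to reach $(1+\varepsilon)\alpha_*$;
3. in the same setting, matching upper and lower bounds for every model whose extremal poles are regular in the sense of Definition 5.

The last item is the main result. Its lower bound makes no assumption on the form of the Lyapunov function.

The best rate under a constant change of basis is characterized by Shalit and Shamovich (2025), and the decay rate of realizations of a given global input-output map by Petreczky et al. (2026). Frozen equivalence is coarser than both relations. The work closest to ours is Grinshpan et al. (2016). They show that a polynomial without zeros on the closure of a suitable domain divides a contractive determinant. The existence part of item 1 is a variant of their theorem, which gives no bound on the size. On the Euclidean ball, Knese, Pascoe and Sola (2026) show that boundary zeros of row-contractive determinants split off as linear factors. This suggests that sizes must grow near the threshold. We are not aware of earlier work determining this growth for LPV models.

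**Outline of the paper.** Section 2 states the problem and Section 3 the results. Two models are worked out in Section 4, and conclusions are drawn in Section 5. All proofs are collected in the Appendix.

## 2. Problem formulation

Throughout, $\mathbb P\subset\mathbb R^{n_p}$ is compact and convex, with nonempty interior.

**Definition 1 (Affine LPV models).** An affine model $\Sigma=(A(.),B(.),C(.))$ is a system
$$x(t+1)=A(p(t))x(t)+B(p(t))u(t),\qquad y(t)=C(p(t))x(t),$$
where $p(t)\in\mathbb P$, $A(\mathbf p)=A_0+\sum_{i\ge1}\mathbf p_iA_i$, and $B$, $C$ have the same form. All matrices are real. The numbers of inputs and outputs are arbitrary.

**Definition 2 (Frozen equivalence).** Two models are frozen-equivalent if they have the same transfer function $G(\lambda,\mathbf p)=C(\mathbf p)(\lambda I-A(\mathbf p))^{-1}B(\mathbf p)$ for every $\mathbf p\in\mathbb P$. We write $[\Sigma]$ for the set of affine models, of any state dimension, that are frozen-equivalent to $\Sigma$.

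**Definition 3 (Rates).** The growth rate and the contraction factor of $\Sigma$ are
$$\gamma(\Sigma)=\lim_{j\to\infty}\max_{\mathbf p^1,\dots,\mathbf p^j\in\mathbb P}\|A(\mathbf p^1)\cdots A(\mathbf p^j)\|^{1/j},\qquad \alpha(\Sigma)=\inf_{\det S\ne0}\max_{\mathbf p\in\mathbb P}\|SA(\mathbf p)S^{-1}\|,$$
where $\|\cdot\|$ is the induced 2-norm.

Thus $\gamma\le\alpha$. The model is uniformly exponentially stable under arbitrary scheduling (*stable*, for short) if and only if $\gamma<1$. It is quadratically stable if and only if $\alpha<1$.

The problem is to find the infima of $\gamma$ and $\alpha$ over $[\Sigma]$, and the number of states needed to approach them.

## 3. Main results

### 3.1 Preliminaries

For $z=(z_0,\dots,z_{n_p})\in\mathbb C^{n_p+1}$, put $A[z]=\sum_{i\ge0}z_iA_i$, and likewise for $B$ and $C$. Define
$$F(z)=C[z](I-A[z])^{-1}B[z].$$
Let $D$ be the least common denominator of the entries of $F$, with $D(0)=1$. The *pole polynomial*
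$$\chi(\lambda,z)=\lambda^{\deg D}D(z/\lambda)$$
is homogeneous, and monic in $\lambda$. Let $\rho(z)$ be the largest modulus of a root of $\chi(\cdot,z)$, with $\rho=0$ if $D=1$. Put $\rho_0=\max_{\mathbf p\in\mathbb P}\rho(1,\mathbf p)$.

**Lemma 1.**

(a) An affine model $\hat\Sigma$ belongs to $[\Sigma]$ if and only if $\hat F=F$. In that case $\chi$ divides $\det(\lambda I-\hat A[z])$.

(b) The number $\rho_0$ is the supremum of the moduli of the poles of $G(\cdot,\mathbf p)$ over $\mathbf p\in\mathbb P$.

(c) If some frozen model of $\Sigma$ is minimal, then $\rho(z)$ is the spectral radius of $A[z]$.

See Appendix A.1 for the proof.

The scheduling set enters through the norm
$$\nu(z)=\min\Big\{\sum_j|c_j| : z=\sum_jc_j(1,\mathbf p^j),\ c_j\in\mathbb C,\ \mathbf p^j\in\mathbb P\Big\}.$$
We define
$$\alpha_*=\max_{z\ne0}\frac{\rho(z)}{\nu(z)}.\tag{1}$$
In particular,
$$D(z)=0\ \Longrightarrow\ \alpha_*\nu(z)\ge1.\tag{2}$$

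Our models will be assembled from the following pieces.

**Definition 4 ($\beta$-realization).** For $\beta>0$, a $\beta$-realization of order $M$ of a rational matrix is a representation $c(I-L[z])^{-1}b$. Here $b,c$ are constant complex matrices, $L[z]\in\mathbb C^{M\times M}$ is linear in $z$, and $\|L[z]\|<\beta\nu(z)$ for $z\neq0$.

**Notation.** The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\Sigma$ and $\mathbb P$.

**Lemma 2.**

(a) Sums and products of $\beta$-realizable matrices are $\beta$-realizable, and the orders add.

(b) A column of polynomials of degree at most $m$ in a single linear form has a $\beta$-realization of order $m+1$. Every polynomial matrix has one whose order is independent of $\beta$.

(c) If $1/D$ has a $\beta$-realization of order $M$, then some $\hat\Sigma\in[\Sigma]$ with $O(M+1)$ states satisfies $\alpha(\hat\Sigma)<\beta$.

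See Appendix A.2 for the proof.

### 3.2 General rate formula

**Theorem 1 (Best rate).** For every affine model $\Sigma$,
$$\inf_{\hat\Sigma\in[\Sigma]}\gamma(\hat\Sigma)=\inf_{\hat\Sigma\in[\Sigma]}\alpha(\hat\Sigma)=\alpha_*,\qquad \rho_0\le\alpha_*\le2\rho_0 .$$

The proof is given in Appendix A.3. Section 4 shows that both bounds on $\alpha_*$ are attained.

Hence $[\Sigma]$ contains a stable model if and only if it contains a quadratically stable one, and this happens exactly when $\alpha_*<1$. Stability of the frozen poles is not sufficient. This obstruction is specific to discrete time.

**Corollary 1 (Continuous time).** Let $A(.),B(.),C(.)$ be affine, with $A(\mathbf p)$ Hurwitz for all $\mathbf p\in\mathbb P$. Then there are affine $\hat A(.),\hat B(.),\hat C(.)$, possibly with more states, that have the same frozen transfer functions and satisfy $\hat A(\mathbf p)+\hat A(\mathbf p)^\top<0$ on $\mathbb P$.

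The proof is given in Appendix A.4.

### 3.3 Special case: one scheduling variable

Let $\mathbb P=[p_-,p_+]$, $\alpha_*>0$ and $0<\varepsilon\le1/2$. Let $N_\gamma(\varepsilon)$ be the least state dimension of a model in $[\Sigma]$ with $\gamma\le(1+\varepsilon)\alpha_*$. Define $N_\alpha(\varepsilon)$ in the same way with $\alpha$ in place of $\gamma$, so that $N_\gamma\le N_\alpha$.

**Theorem 2 (General bound on the order).** For every affine model with one scheduling variable and $\alpha_*>0$,
$$N_\alpha(\varepsilon)\lesssim\varepsilon^{-1/2}.$$

The proof is given in Appendix A.5.

The exact order depends on the shape of the maximum in (1). From now on we use the coordinates $w=(w_1,w_2)$ defined by $z=w_1(1,p_-)+w_2(1,p_+)$. In these coordinates $\nu=|w_1|+|w_2|$. We put $\zeta=w_2/w_1$.

**Definition 5 (Peaks).** A *peak* is a point $[\lambda:w_1:w_2]$ of the projective curve $\chi=0$ at which $|\lambda|=\alpha_*(|w_1|+|w_2|)$. It is *regular* if

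- $w_1w_2\ne0$;
- $\lambda$ is a simple root of $\chi(\cdot,w)$;
- the holomorphic function $\ell(\zeta)=\lambda/w_1$ that describes the curve near the peak has nonzero second derivative there.

Near a regular peak, the function
$$\psi(\zeta)=\log\frac{\alpha_*(1+|\zeta|)}{|\ell(\zeta)|}\tag{3}$$
is real-analytic and nonnegative, and it vanishes at the peak. Its Laplacian is $|\zeta|^{-1}(1+|\zeta|)^{-2}>0$, so its Hessian is nonzero. By the Morse lemma with parameters, there are real-analytic local coordinates $(\xi,\eta)$ in which either $\psi=\xi^2+\eta^{2k}$ with $k\ge1$, or $\psi=\xi^2$. We call $k$ the *type* of the peak, with $k=\infty$ in the second case. Type 1 means that the maximum is nondegenerate.

The set of peaks is compact, and peaks of finite type are isolated. So if all peaks are regular, there is a largest type. Define
$$\Phi_1(\varepsilon)=\log(1/\varepsilon),\qquad \Phi_k(\varepsilon)=\varepsilon^{-\frac12+\frac1{2k}}\quad(2\le k\le\infty).$$

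**Theorem 3 (Exact order).** Let $\Sigma$ be an affine model with one scheduling variable and $\alpha_*>0$.

(a) If some peak is regular of type $k$, then $N_\gamma(\varepsilon)\gtrsim\Phi_k(\varepsilon)$.

(b) If all peaks are regular and $k$ is their largest type, then
$$N_\gamma(\varepsilon)\asymp N_\alpha(\varepsilon)\asymp\Phi_k(\varepsilon).$$

The proof is given in Appendix A.6.

### 3.4 Discussion: rate versus order

Three consequences are worth noting.

1. *Frozen data can rule out the affine structure.* If a plant is stable and its frozen transfer functions give $\alpha_*\ge1$, then no stable affine model of any order reproduces them.
2. *The best rate need not be attained.* One regular peak forces $N_\gamma(\varepsilon)\to\infty$. If all peaks are regular of type 1, however, the best rate with $N$ states approaches $\alpha_*$ exponentially fast in $N$.
3. *A quadratic certificate costs few states.* When all peaks are regular, requiring one changes the necessary order by at most a factor independent of $\varepsilon$.

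The additional states are hidden at constant scheduling values. The models we construct are therefore not frozen-minimal in general, and the error bound of Alkhoury et al. (2017) does not apply to them as stated.

## 4. Illustrative example

Consider the tunable resonator with $\mathbb P=[-h,h]$, where $0<h\le1$ and $0<R<1$:
$$A(\mathbf p)=R\begin{bmatrix}2\mathbf p&-1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}0&R^{-1}\end{bmatrix},\quad G=\frac1{\lambda^2-2R\mathbf p\lambda+R^2}.$$
All frozen poles have modulus $R$. Comparing $\|A(\pm h)\|$ with the eigenvalues of $A(h)A(-h)$ gives $\gamma(\Sigma)=\alpha(\Sigma)=R(h+\sqrt{1+h^2})$.

To compute $\alpha_*$, write a complex scheduling value as $p=\cosh(s+i\theta)$ with $s\ge0$. Then
$$\rho(1,p)=Re^s,\qquad \nu(1,p)=\frac{|p-h|+|p+h|}{2h}.$$
The level curves of these two functions are ellipses with foci $\pm1$ and $\pm h$, respectively. For fixed $s$, the minimum of $\nu$ is therefore $(1+h^{-2}\sinh^2s)^{1/2}$, attained at $p=\pm i\sinh s$. If $h<1$ and $s>0$, these are the only minimizers and they are nondegenerate. With $q=e^{-2s}$ we get
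$$\frac{R^2}{\alpha_*^2}=\min_{0\le q\le1}\Big(q+\frac{(1-q)^2}{4h^2}\Big),$$
and the minimum is attained at $q=\max(0,1-2h^2)$.

The peaks are simple roots and do not lie over $\pm h$. They are regular because $\chi=0$ is a smooth conic, which has no inflection points. For $h^2<1/2$ they have type 1. For $h^2\ge1/2$ the only peak lies at $p=\infty$. With $1/p=\xi+i\eta$, the quadratic part of $\psi$ there is $(\xi^2+(2h^2-1)\eta^2)/4$. When $h^2=1/2$, the function $\psi$ is even in $\xi$ and equals $\frac12\log(1+q^2)\asymp\eta^4$ on $\xi=0$, so the type is 2. Theorems 1 and 3 give the following table.

| Tuning range | Best rate $\alpha_*$ | Order of $N_\gamma$ and $N_\alpha$ |
|---|---|---|
| $h<1/\sqrt2$ | $R/\sqrt{1-h^2}$ | $\log(1/\varepsilon)$ |
| $h=1/\sqrt2$ | $\sqrt2R$ | $\varepsilon^{-1/4}$ |
| $1/\sqrt2<h\le1$ | $2hR$ | $\log(1/\varepsilon)$ |

For $R=0.99$, the two-state model is stable only up to $h\approx0.010$. A stable frozen-equivalent affine model exists exactly when $h<\sqrt{1-R^2}\approx0.141$. For $h=1$ we have $\alpha_*=2\rho_0$.

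The other extreme occurs for $\mathbb P=[-1,1]$ and
$$A(\mathbf p)=R\begin{bmatrix}0&1+\mathbf p\\1-\mathbf p&0\end{bmatrix},\qquad B=C^\top=\begin{bmatrix}1\\0\end{bmatrix}.$$
Here $\gamma(\Sigma)=2R$ and $\chi=\lambda^2-4R^2w_1w_2$, so $\alpha_*=\rho_0=R$. The peaks lie over the whole circle $|\zeta|=1$ and are regular of type $\infty$. Hence the exponent in Theorem 2 is optimal. Scaling $A$ does not change $N_\gamma$ or $N_\alpha$, so the smallest stable model in $[\Sigma]$ has order proportional to $(1-R)^{-1/2}$ as $R\to1$, up to absolute constants.

## 5. CONCLUSIONS

On a convex scheduling set, the frozen poles at complex scheduling values determine the best decay rate of a frozen-equivalent affine model. For one scheduling variable, $\alpha_*>0$ and regular peaks, they also determine the order of the number of states needed to approach it. The exact order in the presence of non-regular peaks, and for several scheduling variables, is not settled here.

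## REFERENCES

Alkhoury, Z., Petreczky, M., and Mercère, G. (2017). Comparing global input-output behavior of frozen-equivalent LPV state-space models. arXiv:1703.03679.

Blanchini, F., Casagrande, D., Miani, S., and Viaro, U. (2010). Stable LPV realization of parametric transfer functions and its application to gain-scheduling control design. *IEEE Trans. Automat. Control*, 55.

Demailly, J.-P. (1982). Estimations $L^2$ pour l'opérateur $\bar\partial$ d'un fibré vectoriel holomorphe semi-positif au-dessus d'une variété kählérienne complète. *Ann. Sci. École Norm. Sup.*, 15.

Grinshpan, A., Kaliuzhnyi-Verbovetskyi, D.S., Vinnikov, V., and Woerdeman, H.J. (2016). Matrix-valued Hermitian Positivstellensatz, lurking contractions, and contractive determinantal representations of stable polynomials. arXiv:1501.05527.

Hespanha, J.P. and Morse, A.S. (2002). Switching between stabilizing controllers. *Automatica*, 38.

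Hörmander, L. (1965). $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 113.

Hörmander, L. (1967). Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.*, 73.

Knese, G., Pascoe, J.E., and Sola, A. (2026). Stable polynomials and bounded rational functions in the unit ball. arXiv:2602.21051.

Petreczky, M., Ortega, J.-P., Rossmannek, F., and Daróczy, B. (2026). Stability of input-output maps and their minimal realizations in state-linear, state-affine, LPV, and linear switched systems. arXiv:2607.03849.

Rota, G.-C. and Strang, G. (1960). A note on the joint spectral radius. *Indag. Math.*, 22.

Shalit, O.M. and Shamovich, E. (2025). A spectral radius for matrices over an operator space. arXiv:2501.01325.

Tóth, R. (2010). *Modeling and Identification of Linear Parameter-Varying Systems*. Springer.

Vesentini, E. (1968). On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.* (4), 1.

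Zhang, Q. and Ljung, L. (2015). LPV system common state basis estimation from independent local LTI models. *IFAC Symposium on System Identification*.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

We have $F((1,\mathbf p)/\lambda)=G(\lambda,\mathbf p)/\lambda$, and the points $(1,\mathbf p)/\lambda$ are Zariski dense. This gives the equivalence in (a). If $\hat F=F$, then $D$ divides $\det(I-\hat A[z])$, and homogenizing completes (a).

The polynomial $D$ and the entries of $DF$ have no common factor. Their common zeros thus have codimension at least two, and a generic line through the origin misses them. The nonzero poles of
$$\lambda F(z/\lambda)=C[z](\lambda I-A[z])^{-1}B[z]$$
are always roots of $\chi(\cdot,z)$. For $z$ outside a proper algebraic cone, they are therefore exactly its nonzero roots. Continuity of $\rho$ gives (b). If one triple $(A[z],B[z],C[z])$ is minimal, then so is the generic one, and continuity gives (c). ∎

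### A.2 Proof of Lemma 2

(a) A sum is realized with a block diagonal $L$. The product of the functions realized by $(L_1,b_1,c_1)$ and $(L_2,b_2,c_2)$ is realized by
$$L=\begin{bmatrix}L_1&b_1c_2L_2\\0&L_2\end{bmatrix},\qquad b=\begin{bmatrix}b_1c_2b_2\\b_2\end{bmatrix},\qquad c=\begin{bmatrix}c_1&0\end{bmatrix}.$$
Rescaling the second block of states makes the off-diagonal block arbitrarily small, which gives the strict norm bound.

(b) Let $\xi$ be the linear form, $S$ the lower shift matrix of size $m+1$, and $L=\tau\xi S$ with $\tau>0$ small. The first column of $(I-L)^{-1}$ is $(1,\tau\xi,\dots,\tau^m\xi^m)^\top$, which proves the first claim. The second follows from (a).

(c) Since $F$ vanishes to second order at $0$, we can write $DF=\sum_{i,j}z_iz_jQ_{ij}$ with polynomial matrices $Q_{ij}$. By (a) and (b), the block matrix $(Q_{ij}/D)$ has a $\beta$-realization of order $O(M+1)$, say $Q_{ij}/D=c_i(I-L)^{-1}b_j$. The complex affine model $(L[z],\sum z_jb_j,\sum z_ic_i)$ has the same $F$ as $\Sigma$. Split its state into real and imaginary parts and keep the real part of its output. This doubles the order, and preserves both $\|L[(1,\mathbf p)]\|$ and the real frozen Markov parameters. ∎

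### A.3 Proof of Theorem 1

**1) Step one: lower bound.** Let $\hat\Sigma\in[\Sigma]$, and write $z=\sum c_j(1,\mathbf p^j)$ with $\sum|c_j|=\nu(z)$. Expanding the powers of $\hat A[z]=\sum c_j\hat A(\mathbf p^j)$ shows that its spectral radius is at most $\gamma(\hat\Sigma)\nu(z)$. By Lemma 1(a), this spectral radius is at least $\rho(z)$. Hence $\alpha_*\le\gamma(\hat\Sigma)$.

**2) Step two: upper bound.** Fix $\beta>\beta'>\alpha_*$. Call a linear form $a$ *admissible* if $|a|\le\beta'\nu$. For a polynomial $q$, let $\|q\|_1$ be the infimum of $\sum|c_j|$ over all representations $q=\sum c_jm_j$, where each $m_j$ is a possibly empty product of admissible forms. This is a submultiplicative norm, and it dominates the supremum norm on $\{\nu\le1/\beta'\}$.

A character of the completed algebra acts on polynomials by evaluation at some point $z$. It has modulus at most 1 on admissible forms, so $\nu(z)\le1/\beta'$. By (2), $D(z)\neq0$. Gelfand's theorem shows that $D$ is invertible in the completion, so $\|1-qD\|_1<1$ for some polynomial $q$.

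If $c_0$ is the constant term of $1-qD$, divide $q$ by $1-c_0$. We obtain
$$qD=1-g,\qquad g=\sum_jc_j\prod_{l=1}^{k_j}a_{jl},\qquad \sum_j|c_j|<1,$$
with $c_j\ne0$, $k_j\ge1$ and admissible $a_{jl}$. If $g=0$, then $1/D$ is a polynomial. Otherwise, consider the equations
$$\xi_{j1}=|c_j|^{1/2}(1+y),\qquad \xi_{j,l+1}=a_{jl}\xi_{jl}\quad(l<k_j),\qquad y=\sum_j\frac{c_j}{|c_j|^{1/2}}a_{jk_j}\xi_{jk_j}.$$
They have the form $\xi=K\operatorname{diag}(a_{jl})\xi+b$. The matrix $K$ is the orthogonal sum of a shift and a rank-one map of norm $\sum|c_j|$, so $\|K\|\le1$. The solution satisfies $1+y=1/(1-g)$. Hence $1/(1-g)$ is $\beta$-realizable, and so is $1/D=q/(1-g)$. Lemma 2(c) gives $\hat\Sigma\in[\Sigma]$ with $\alpha(\hat\Sigma)<\beta$.

**3) Step three: comparison with $\rho_0$.** Since $\nu(1,\mathbf p)=1$ on $\mathbb P$, we have $\rho_0\le\alpha_*$. For the other bound we use an argument of Bernstein–Walsh type. Let $z=\sum c_j(1,\mathbf p^j)$ with $\sum|c_j|=1$, and put
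$$Z(\tau)=\sum_j(c_j+2|c_j|\tau+\bar c_j\tau^2)(1,\mathbf p^j).$$
For $|\tau|=1$, the vector $Z(\tau)/\tau$ is a combination of the $(1,\mathbf p^j)$ with nonnegative weights. Their sum $W(\tau)$ has mean 2 over the circle, and convexity gives $\rho(Z(\tau))\le\rho_0W(\tau)$.

The spectral radius of a holomorphic matrix function is subharmonic (Vesentini, 1968). Applying this to the companion matrix of $\chi(\cdot,Z(\tau))$ gives $\rho(z)=\rho(Z(0))\le2\rho_0$. ∎

### A.4 Proof of Corollary 1

For $\tau>0$, the discrete-time model $(I+\tau A,\tau B,C)$ has transfer function $G((\lambda-1)/\tau,\mathbf p)$. Consider the compact set of pairs $(z,s)$ with $\nu(z)=1$ and $s$ an eigenvalue of $A[z]$. On this set $|z_0|\le1$. Equality forces $z=z_0(1,\mathbf p)$ with $\mathbf p\in\mathbb P$, and then $\operatorname{Re}(\bar z_0s)<0$. By compactness,
$$|z_0+\tau s|^2=|z_0|^2+2\tau\operatorname{Re}(\bar z_0s)+\tau^2|s|^2<1$$
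on the whole set when $\tau$ is small.

The discrete-time model then has $\alpha_*<1$. Theorem 1 gives a frozen-equivalent affine model $(A',B',C')$ with $\|A'(\mathbf p)\|<1$ on $\mathbb P$. Take $\hat A=(A'-I)/\tau$, $\hat B=B'/\tau$ and $\hat C=C'$. ∎

### A.5 Proof of Theorem 2

Dividing the state matrices of all models by $\alpha_*$ preserves frozen equivalence, so we assume $\alpha_*=1$. By Lemma 2, it suffices to find a $(1+\varepsilon)$-realization of $1/D_1$, of the required order, for each irreducible factor $D_1$ of $D$ over $\mathbb C$.

Let $n=\deg D_1$, and let $X$ be the normalization of the corresponding component of the projective curve $\chi=0$. Fix a conformal metric on this compact Riemann surface, with area form $\omega$. The coordinates $\lambda,w_1,w_2$ are sections of the hyperplane bundle $H$, which has degree $n$. Since $\chi$ is monic in $\lambda$, the sections $w_1,w_2$ have no common zero and $\zeta:X\to\mathbb{CP}^1$ is nonconstant. We measure $d\zeta$ in the spherical metric.

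A *splitting* is a continuous map $g:X\to\mathbb C^2$ of Sobolev class $W^{1,2}$ such that
$$w_1g_1+w_2g_2=\lambda,\qquad \sigma:=1-\max(|g_1|,|g_2|)\ge0 .$$
Its *energy* is
$$E(g)=\int_X\frac{|\bar\partial g|^2+|d\zeta|^2}{\varepsilon+\sigma}\,\omega .$$
It does not depend on the conformal metric.

**Lemma 3.** For every splitting $g$, the function $1/D_1$ has a $(1+\varepsilon)$-realization of order $O(1+E(g))$.

Steps one and two prove this lemma. Steps three and four construct a splitting of energy $O(\varepsilon^{-1/2})$.

We use the following form of Hörmander's theorem (Hörmander, 1965; Demailly, 1982), in which $K_X$ is the canonical bundle.

> Let $\mathcal L$ be a Hermitian holomorphic line bundle on $X$ such that $\mathcal L\otimes K_X^{-1}$ has curvature form $\kappa\omega$ with $\kappa>0$. For every smooth $\mathcal L$-valued $(0,1)$-form $\phi$, the equation $\bar\partial u=\phi$ has a smooth solution. The solution orthogonal to the holomorphic sections satisfies $\int|u|^2\omega\le C_0\int|\phi|^2\kappa^{-1}\omega$, where $C_0$ is an absolute constant.

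Correcting a smooth solution of a division problem by a $\bar\partial$-equation, as we do below, is the method of Hörmander (1967).

**1) Step one: from a splitting to two operators.** Give $H$ the metric in which $|w_1|^2+|w_2|^2=1$. Let
$$w_i^*=\frac{\bar w_i}{|w_1|^2+|w_2|^2},$$
a smooth section of $H^{-1}$. Multiplication by $w_i^*$ is adjoint to multiplication by $w_i$, and $w_1w_1^*+w_2w_2^*=1$. Since $w_i^*$ is pulled back from $\mathbb{CP}^1$ by $\zeta$, we have $|\bar\partial w_i^*|\lesssim|d\zeta|$.

Approximate $g$ uniformly and in $W^{1,2}$ by a smooth $\tilde g$, and replace $g_i$ by $\tilde g_i+w_i^*(\lambda-w_1\tilde g_1-w_2\tilde g_2)$. Keeping the original $\sigma$, we may then assume that $g$ is smooth, that $w_1g_1+w_2g_2=\lambda$, and that
$$|g_i|^2\le1-\sigma+\varepsilon .$$
We may also assume that the energy has increased by at most 1. Let $\mathcal E$ be its integrand.

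For a constant $M\ge1$ to be fixed, choose a smooth $\kappa_0$ between $M(1+\mathcal E)$ and $2M(1+\mathcal E)$. Let $m\ge1$ be the least integer with
$$2\pi\big((m-1)n-\deg K_X\big)\ge\int\kappa_0\,\omega .$$
Add a nonnegative constant to $\kappa_0$ to obtain equality, and call the result $\kappa$. Solving a Poisson equation gives a metric on $H^{m-1}$ for which $H^{m-1}\otimes K_X^{-1}$ has curvature $\kappa\omega$. Give $H^m$ the product metric, and let $\mathcal V$ be its space of holomorphic sections with the $L^2$ norm.

Put $\phi=w_2^*\bar\partial g_1-w_1^*\bar\partial g_2$. From $w_1\bar\partial g_1+w_2\bar\partial g_2=0$ we get $w_2\phi=\bar\partial g_1$ and $w_1\phi=-\bar\partial g_2$. For $f\in\mathcal V$, let $u$ be the section of $H^{m-1}$ that solves $\bar\partial u=f\phi$ and is orthogonal to the holomorphic sections. Define
$$T_1f=g_1f-w_2u,\qquad T_2f=g_2f+w_1u .$$
Both sections are holomorphic. So $T_1,T_2$ are linear operators on $\mathcal V$, and
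$$w_1T_1f+w_2T_2f=\lambda f.\tag{4}$$

Let $u'$ be the component of $w_2^*g_1f$ orthogonal to the holomorphic sections. The orthogonality of $u$ gives $\langle g_1f,w_2u\rangle=\langle u',u\rangle$, and therefore
$$\|T_1f\|^2\le\|g_1f\|^2+2\|u'\|\|u\|+\|u\|^2 .$$
Both $|\bar\partial u|^2$ and $|\bar\partial u'|^2$ are at most a constant times $(|\bar\partial g|^2+|d\zeta|^2)|f|^2$. Hörmander's theorem yields
$$\|u\|^2+\|u'\|^2\lesssim M^{-1}\int(\varepsilon+\sigma)|f|^2\omega .$$
Fix $M$ large enough, independently of $g$ and $\varepsilon$. Then
$$\|T_1f\|^2\le\int\big[(1-\sigma+\varepsilon)+(\varepsilon+\sigma)\big]|f|^2\omega=(1+2\varepsilon)\|f\|^2 .$$
The same argument applies to $T_2$. Thus $\|T_i\|<1+\varepsilon$, and $\dim\mathcal V\le mn+1\lesssim1+E(g)$.

**2) Step two: from the operators to a realization.** Let $\mathbf f$ be a column listing an orthonormal basis of $\mathcal V$. Put $L[w]=w_1T_1^\top+w_2T_2^\top$, using the matrices of $T_i$ in this basis. We work in the chart $\lambda=1$, where the curve is $Y=\{D_1(w)=0\}$. The vector $v=\mathbf f/\lambda^m$ is regular on the normalization of $Y$ and grows at most like $|w|^m$. By (4), $(I-L[w])v=0$. Since $\lambda^m\in\mathcal V$, there is a constant row $c$ with $cv=1$.

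By (2), for each singular point $y$ of $Y$ there is a linear form $a_y$ with $a_y(y)=1$ and $|a_y|\le\nu$. The regular functions on the normalization, modulo the coordinate ring of $Y$, form a finite module supported at the singular points. Hence a fixed power $Q$ of $\prod_y(1-a_y)$ multiplies every such function into the coordinate ring. By Lemma 2(a), $1/Q$ has a $(1+\varepsilon)$-realization of order $O(1)$.

Choose complex linear coordinates $(s_1,s_2)$ in which $D_1$ contains the monomial $s_2^n$. On $Y$, the vector $Qv$ equals a polynomial vector
$$V=\sum_{j<n}V_j(s_1)s_2^j .$$
For large $|s_1|$, the $n$ roots $s_2$ of $D_1$ are $O(|s_1|)$. Their mutual distances are bounded below by a fixed power of $|s_1|$, because the discriminant is a nonzero polynomial. Lagrange interpolation therefore gives $\deg V_j\le m+O(1)$.

The vector $(I-L)V$ vanishes on $Y$ and has degree at most $n$ in $s_2$. It thus equals $D_1q$, where $q$ is a polynomial vector in $s_1$ alone, of degree at most $m+O(1)$. Moreover, $cV$ is the remainder of $Q$ on division by $D_1$ in the variable $s_2$. So $Q=cV+D_1q_0$ for a fixed polynomial $q_0$, and
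$$\frac1{D_1}=\frac1Q\Big(c(I-L)^{-1}q(s_1)+q_0\Big).$$
Lemma 2 now proves Lemma 3.

**3) Step three: the splitting away from endpoint peaks.** Define on $X$
$$\delta=1-\frac{|\lambda|}{|w_1|+|w_2|}\ge0,\qquad g_i^\circ=\frac{\lambda\bar w_i}{|w_i|(|w_1|+|w_2|)} .$$
Off the finitely many zeros of $w_1w_2$, the map $g^\circ$ is smooth and satisfies the splitting conditions with $\sigma=\delta$. We use it outside small discs around those zeros. We also call the zeros of $\delta$ on $X$ peaks, and we write $\ell=\lambda/w_1$.

Near a zero of $w_2$ that is not a peak, interpolate between $g^\circ$ and $(\ell,0)$ with a smooth cutoff function. The result is smooth with $\sigma$ bounded below, so it contributes $O(1)$ to the energy. Zeros of $w_1$ are treated symmetrically, here and in step four.

At a peak with $w_1\ne0$, choose a local coordinate $t$ with $\zeta=\zeta_0+t^d$. Then
$$|\ell(t)|\le1+|\zeta|\le|\ell(0)|+|t|^d .$$
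Since $\ell(0)\ne0$, a leading nonconstant term of degree less than $d$ would violate this inequality in some direction. Hence
$$\ell(t)-\ell(0)=O(t^d).\tag{5}$$

Suppose that $\zeta_0\ne0$, and let $U$ be a small square around the peak in the $t$-plane. The map $g^\circ$ is a smooth function of $(\ell,\zeta)$, so (5) gives $|\bar\partial g^\circ|\lesssim|d\zeta|$. The function $\psi=-\log(1-\delta)$ is smooth and nonnegative, with $\psi\asymp\delta$ and $\Delta_t\psi\asymp|d\zeta/dt|^2$. The energy in $U$ is therefore at most a constant times
$$\int_U\frac{\Delta_t\psi}{\varepsilon+\psi}=\int_0^\infty\frac{1}{(\varepsilon+s)^2}\Big(\int_{U\cap\{\psi<s\}}\Delta_t\psi\Big)ds.\tag{6}$$

The sets $U\cap\{\psi<s\}$ belong to one semialgebraic family. They therefore meet each horizontal or vertical line in a uniformly bounded number of intervals. Nonnegativity of $\psi$ gives $|\nabla\psi|\lesssim\sqrt\psi$. So the second derivative of $\psi$ along such an interval has integral $O(\sqrt s)$. By Fubini's theorem in both directions, the inner integral in (6) is $O(\sqrt s)$. Hence (6) is $O(\varepsilon^{-1/2})$.

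**4) Step four: endpoint peaks.** Now let $\zeta_0=0$. Multiplying $\lambda$ and $w_2$ by unimodular constants only changes the phases of the $g_i$. By (5) and the inequality $|\ell|\le1+|\zeta|$, we may therefore assume that
$$\ell=1+\zeta f(t),\qquad \zeta=t^d=re^{i\theta},\qquad 0\le f(0)\le1,$$
with $f$ holomorphic. Here $\theta$ is taken modulo $2\pi d$, and derivatives are taken in the conformal coordinate $\log r+i\theta$.

For small $r$, we construct angles $\theta_j(r)$, with $\theta_{j+d}=\theta_j+2\pi d$, and a continuous $W^{1,2}$ solution $g^\flat$ of $g_1+\zeta g_2=\ell$, such that
$$|g_i^\flat|\le1+C_1r^{1/2}\delta,\qquad |\bar\partial g^\flat|\lesssim r^{1/2},\qquad \delta\gtrsim r\min_j(\theta-\theta_j)^2\tag{7}$$
for some constant $C_1$.

If $f(0)<1$, take $g^\flat=(1,f)$ and $\theta_j=2\pi j$. This $g^\flat$ is holomorphic and $\delta\gtrsim r$, so (7) holds.

Let $f(0)=1$. If $f\not\equiv1$, let $at^l$ be the leading term of $f-1$. On the $d$ rays where $\zeta>0$ we have $\operatorname{Re}f\le1$. Hence $\operatorname{Re}(a\vartheta^l)\le0$ for every $d$-th root of unity $\vartheta$. The group formed by the numbers $\vartheta^l$ then has at most two elements, so $l\ge d/2$.

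Write $O_*(r^s)$ for a function that is $O(r^s)$ together with each of its derivatives. Whether or not $f\equiv1$, we have shown that $\ell=1+\zeta+O_*(r^{3/2})$. Consequently,
$$\log|\ell|=r\cos\theta+O_*(r^{3/2}).$$
By the implicit function theorem, this function of $\theta$ has local maxima at points $\theta_j(r)=2\pi j+O_*(r^{1/2})$. Since $\psi\ge0$ at these points,
$$\delta\asymp\psi\gtrsim r(\theta-\theta_j)^2\qquad\text{for }|\theta-2\pi j|\le3\pi/2 .$$
On this sector define
$$g^{(j)}=\frac{\ell}{1+re^{i(\theta-\theta_j)}}\,(1,e^{-i\theta_j})=(1,1)+O_*(r^{1/2}).$$
It solves $g_1+\zeta g_2=\ell$, and its two entries have the same modulus. The logarithm of that modulus is $O_*(r^{3/2})$. At $\theta=\theta_j$ it is nonpositive and has zero $\theta$-derivative. Taylor's theorem therefore bounds it above by a constant times $r^{3/2}(\theta-\theta_j)^2\lesssim r^{1/2}\delta$. Combining the $g^{(j)}$ with a fixed partition of unity in $\theta$ gives a solution $g^\flat=(1,1)+O_*(r^{1/2})$ satisfying (7).

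In both cases, put
$$g=(1-\tau)g^\flat+\tau g^\circ,\qquad \tau=\min(1,M_1r^{1/2}).$$
Take $M_1\ge C_1+1$ so large that the disc $r\le M_1^{-2}$ lies inside the neighborhood under consideration. Then $g$ is continuous, of class $W^{1,2}$, and equal to $g^\circ$ outside this disc. Inside it, (7) and $g^\circ=O_*(1)$ give $\sigma\ge r^{1/2}\delta$ and $|\bar\partial g|^2+|d\zeta|^2\lesssim r$. The energy in the disc is at most a constant times
$$\int_0^{M_1^{-2}}\!\int_0^{2\pi d}\frac{r\,d\theta}{\varepsilon+r^{3/2}\min_j(\theta-\theta_j)^2}\,\frac{dr}r\lesssim\varepsilon^{-1/2}\int_0^1r^{-3/4}dr\lesssim\varepsilon^{-1/2}.$$

The peaks outside these discs are covered by finitely many squares from step three. On the rest of $X$, $\sigma$ is bounded below. We have thus obtained a splitting with $E(g)\lesssim\varepsilon^{-1/2}$, and Lemma 3 completes the proof. ∎

### A.6 Proof of Theorem 3

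We keep the normalization $\alpha_*=1$ and the notation of A.5. We first prove the upper bound. For the lower bound, we attach to a model with $N$ states a measure of mass $O(N)$, and show that many disjoint annuli each carry a fixed amount of mass.

**1) Step one: the upper bound.** Suppose that all peaks are regular, with largest type $k$. The case $k=\infty$ is Theorem 2. Otherwise there are finitely many peaks, none of them at a zero of $w_1w_2$. By the left side of (6), the splitting of A.5 satisfies
$$E(g)\lesssim1+\int_{[-1,1]^2}\frac{d\xi\,d\eta}{\varepsilon+\xi^2+\eta^{2k}}\lesssim1+\int_0^1\frac{d\eta}{\sqrt{\varepsilon+\eta^{2k}}}\lesssim\Phi_k(\varepsilon).$$
Lemmas 2 and 3 give $N_\alpha\lesssim\Phi_k$. Since $N_\gamma\le N_\alpha$, it remains to prove (a). We may assume that $\varepsilon$ is small.

**2) Step two: a measure attached to a model.** Let $\hat\Sigma\in[\Sigma]$ have $N$ states and $\gamma(\hat\Sigma)\le1+\varepsilon$. Put $L_1=\hat A(p_-)$ and $L_2=\hat A(p_+)$. Following Rota and Strang (1960), define on $\mathbb C^N$ the norm
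$$\|x\|_*=\sup_{j\ge0}\ \max_{i_1,\dots,i_j}(1+2\varepsilon)^{-j}\|L_{i_1}\cdots L_{i_j}x\| .$$
In this norm, $L_1$ and $L_2$ have operator norm at most $1+2\varepsilon$.

Let $X$ be the component through the given regular peak, and let $\zeta_0$ be the value of $\zeta$ at the peak. By Lemma 1(a), the matrix $\lambda I-w_1L_1-w_2L_2$ has generic rank $s<N$ on $X$. Cramer's rule gives a kernel vector, not identically zero, whose entries are holomorphic sections of $H^s$. Removing their common zeros gives a nowhere vanishing kernel vector $v$, with entries in a line bundle of degree at most $nN$.

In local trivializations, $\log\|v\|_*$ is continuous and subharmonic. The measures
$$\mu=\frac1{2\pi}\Delta\log\|v\|_*$$
therefore define a positive measure on $X$. For the Euclidean norm, its mass would be the degree of the bundle. Changing the norm adds the Laplacian of a continuous function on $X$, which leaves the mass unchanged. Hence
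$$\mu(X)\le nN.\tag{8}$$

On a fixed disc around $\zeta_0$ we have $(L_1+\zeta L_2)v=\ell(\zeta)v$. We choose the disc so that $|\ell''|$ is bounded below and $\sqrt\psi$ is Lipschitz on it.

**3) Step three: the mass of an annulus.** We claim that there is a constant $K>1$, independent of $\varepsilon$ and $\hat\Sigma$, with the following property. If
$$|\zeta_1-\zeta_0|\le K^{-1},\qquad \psi(\zeta_1)\le\varepsilon,\qquad K\sqrt\varepsilon\le r\le K^{-2},$$
then
$$\mu\{r/K<|\zeta-\zeta_1|<Kr\}\ge K^{-1}.\tag{9}$$
Suppose that (9) fails. Below, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in $\varepsilon$, $\hat\Sigma$, $\zeta_1$ and $r$. Let $\Gamma$ be the circle $|\zeta-\zeta_1|=r$.

*The eigenvector is almost constant on $\Gamma$.* Let $u$ be the harmonic function on the annulus with the boundary values of $\log\|v\|_*$. The circular mean of $u-\log\|v\|_*\ge0$ is a concave function of the logarithm of the radius. It vanishes at both ends, and its slope changes by less than $1/K$ in total. So its value on $\Gamma$ is at most $K^{-1}\log K$. Hence $e^{-u}\|v\|_*=1-o(1)$ at some point $\zeta_2\in\Gamma$.

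Lift to the strip $|\operatorname{Re}t|<\log K$ by $\zeta=\zeta_1+(\zeta_2-\zeta_1)e^t$, and write $u=\operatorname{Re}f$ there with $f$ holomorphic. The vector $\tilde v=e^{-f}v$ satisfies $\|\tilde v\|_*\le1$ and $\|\tilde v(0)\|_*=1-o(1)$. Schwarz's lemma gives
$$\|\tilde v(t)-\tilde v(0)\|_*\le\frac{2\pi}{\log K}\qquad\text{for }t\in i[-\pi,\pi].$$
Put $v_0=\tilde v(0)/\|\tilde v(0)\|_*$. For every $\zeta\in\Gamma$, this unit vector is within $o(1)$ of an eigenvector of $L_1+\zeta L_2$ with eigenvalue $\ell(\zeta)$.

*Passing to long products.* Let $J=\lceil r^{-2}\rceil$, so that $\varepsilon J=o(1)$. Choose a linear functional $\varphi$ of norm one with $\varphi(v_0)=1$, and write
$$P(\zeta)=\varphi\big((L_1+\zeta L_2)^Jv_0\big)=\sum_{j=0}^J\binom Jja_j\zeta^j .$$
Each $a_j$ is an average over products of length $J$, so $|a_j|\le(1+2\varepsilon)^J=1+o(1)$.

On the disc $|\zeta-\zeta_1|\le r$ we have $J\psi=O(1)$, because $\sqrt\psi$ is Lipschitz. Thus $|\ell|^J\asymp(1+|\zeta|)^J$ there. Replacing $v_0$ by the nearby eigenvector changes $P$ by $o(1)(1+|\zeta|)^J$. It follows that
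$$P/\ell^J=1+o(1)\tag{10}$$
on $\Gamma$, and hence on the whole disc by the maximum principle.

*The pole is almost affine.* We use a standard change-of-measure argument. Let $\mathbb E_\zeta$ denote expectation when $j$ is binomial with $J$ trials and success probability $q(\zeta)=|\zeta|/(1+|\zeta|)$. Put $\vartheta=\zeta_1/|\zeta_1|$. By (10) and $J\psi(\zeta_1)=o(1)$,
$$\big|\mathbb E_{\zeta_1}a_j\vartheta^j\big|=\frac{|P(\zeta_1)|}{(1+|\zeta_1|)^J}\ge1-o(1).$$
Since $|a_j|\le1+o(1)$, there is a unimodular number $a$ with $\mathbb E_{\zeta_1}|a_j-a\bar\vartheta^j|^2=o(1)$.

For $\zeta$ in the disc, the likelihood ratio of the two binomial laws has second moment
$$\Big(1+\frac{(q(\zeta)-q(\zeta_1))^2}{q(\zeta_1)(1-q(\zeta_1))}\Big)^J=(1+O(r^2))^J=O(1)$$
under $\mathbb E_{\zeta_1}$. Here we use $\zeta_0\notin\{0,\infty\}$. The Cauchy–Schwarz inequality gives $\mathbb E_\zeta|a_j-a\bar\vartheta^j|=o(1)$, and therefore
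$$|P(\zeta)-a(1+\bar\vartheta\zeta)^J|=o(1)(1+|\zeta|)^J .$$
Together with (10), this shows that $a\big((1+\bar\vartheta\zeta)/\ell\big)^J=1+o(1)$ on the disc. The disc is connected, so taking $J$-th roots gives a unimodular constant $a'$ with
$$\ell(\zeta)=a'(1+\bar\vartheta\zeta)+o(1)\,r^2\qquad\text{for }|\zeta-\zeta_1|\le r .$$
Cauchy's estimate now yields $\ell''(\zeta_1)=o(1)$. For large $K$ this contradicts the lower bound on $|\ell''|$, which proves (9).

**4) Step four: counting annuli.** Fix $K$ as in step three.

If $k=1$, take $\zeta_1=\zeta_0$ and all radii $r=K^{2j+1}\sqrt\varepsilon\le K^{-2}$ with $j\ge0$. This gives $\gtrsim\log(1/\varepsilon)$ disjoint annuli.

If $2\le k\le\infty$, the curve $\xi=0$ contains an arc of length $\asymp\varepsilon^{1/(2k)}$ on which $\psi\le\varepsilon$ and $|\zeta-\zeta_0|\le1/K$. Take $r=K\sqrt\varepsilon$, and choose centers on this arc at mutual distances at least $2K^2\sqrt\varepsilon$. This gives $\gtrsim\varepsilon^{-1/2+1/(2k)}$ disjoint annuli.

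In both cases, (8) and (9) give $N\gtrsim\Phi_k(\varepsilon)$. ∎
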